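\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\crit}{\mathsf{S}}
\newcommand{\ball}{\mathsf{K}}
\newcommand{\mb}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\rise}{rise}
\DeclareMathOperator{\sign}{sign}
\renewcommand\labelitemi{--}

\title{Convergence of ADAGRAD and ADAM\\ for Non-smooth Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

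\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic behavior of bounded runs of mini-batch ADAGRAD and ADAM on finite sums of tame locally Lipschitz functions, a class which contains the usual deep learning losses. No clipping or extra randomization is used. For ADAGRAD, with any learning rate and no non-degeneracy assumption on the noise, the loss converges almost surely to a critical value, and the iterates approach the critical set outside a set of indices of logarithmic density zero. This exception is necessary: unlike SGD, ADAGRAD can have non-critical accumulation points. For ADAM with constant momentum and vanishing step-sizes, all accumulation points are critical as soon as the parameter $\beta_2$ tends to one, however slowly. For a constant $\beta_2$ close to one they lie near the critical set, uniformly in the parameter $\eps$. The condition on $\beta_2$ is sharp: for every constant $\beta_2\in(\beta_1^2,1)$ there is a convex piecewise linear function of two variables on which full-batch ADAM drives the loss to $+\infty$ from every initialization. The proofs rest on a chain rule for multivalued tame potentials, which is preserved both by zooming in and by eliminating fast coordinates.
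\end{abstract}

\section{Introduction}

Do the adaptive methods used to train neural networks converge on the non-smooth losses to which they are applied? In mathematical terms: does a subgradient method still find critical points when its metric is built from the very subgradients that it follows?

For scalar step-sizes the situation is well understood. \citet{davis} combined the differential inclusion method of \citet{bhs} with tame geometry to prove that bounded runs of stochastic subgradient descent (SGD) accumulate only at critical points. \citet{inna} introduced $D$-critical points to account for mini-batches and obtained the same guarantee for their inertial Newton algorithm INNA. The theory now covers backpropagation \citep{bp} and the heavy ball method \citep{le}, and for the subgradient method there are results on convergence of the iterates and on rates \citep{laisong,chzhen}. \citet{inna} left open, in their conclusion, the convergence in this setting of the competing methods ADAGRAD \citep{duchi} and ADAM \citep{adam}.

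For smooth losses these two algorithms have been studied extensively, see for instance \citet{barakat} and \citet{defossez}. Sampling noise can make ADAM fail \citep{reddi}, and the failure is small when $\beta_2$ is close to one \citep{zhang}. For non-smooth losses, the closest result we know is that of \citet{xiao}. They prove convergence of a version of ADAM in which $1-\beta_1$ and $1-\beta_2$ are both proportional to the step-size, so that the whole recursion discretizes a single differential inclusion. Complexity bounds are available for clipped and randomized variants \citep{ahn}, and a scalar adaptive step-size is treated by \citet{pauwels21}. To our knowledge, neither coordinate-wise ADAGRAD nor ADAM with constant or slowly varying parameters has been covered. Each of them escapes the differential inclusion method for its own reason:
\begin{itemize}
\item The metric of ADAM changes much faster than the iterates move. The limiting inclusion then mixes different metrics applied to different subgradients, and the loss is not a Lyapunov function for it.
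\item ADAGRAD has no single time scale. The ratios between its coordinate-wise step-sizes are random and may be unbounded, and some of these step-sizes may not even vanish.
\end{itemize}

We answer the question for both algorithms. For ADAGRAD the loss always converges to a $D$-critical value and almost all iterates approach the $D$-critical set, but the full guarantee known for SGD and INNA is false. For ADAM this full guarantee holds on all tame losses if and only if $\beta_2$ tends to one. No relation between $1-\beta_2$ and the step-size is needed. We also obtain approximate criticality when $\beta_2$ is constant, and when the step-size is constant as well.

Our approach is to replace the loss by the set of triples (point, value, subgradient), on which the chain rule reads
\[
\mathrm{d}z=\langle g,\mathrm{d}x\rangle .
\]
Tame sets with this property need not come from a function, and they form a very stable class. Stability under zooming yields a descent inequality over a \emph{fixed} number of iterations, however small the steps are, and over such a block the metric of ADAM is almost constant. Stability under elimination of coordinates allows an induction on the time scales of ADAGRAD, in which the slow coordinates descend a multivalued potential.

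Section~\ref{sec:algo} describes the setting and the algorithms. Section~\ref{sec:conv} states and proves the convergence results. Section~\ref{sec:sharp} contains the two counterexamples.

\section{ADAGRAD and ADAM for Tame Loss Functions}\label{sec:algo}

\subsection{Loss Functions and Tameness}

We fix an o-minimal structure on the real field and call its definable sets and maps \emph{tame}. The loss is
\[
\J=\sum_{n=1}^N\J_n,\qquad \J_n\colon\R^P\to\R\ \text{ tame and locally Lipschitz continuous}.
\]
This covers networks built from ReLU, max-pooling, sigmoid or soft-max units, with square or cross-entropy loss. We freely use definable choice, curve selection and $C^1$ cell decomposition \citep{vdd}. In particular, a tame curve is piecewise $C^1$ with monotone coordinates. We also need the following result.

\begin{theorem}[\citealp{marker,lion}]\label{th:haus}
Consider a tame family of nonempty compact sets contained in a common ball. Any Hausdorff limit of a sequence of members of this family is tame.
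\end{theorem}

\subsection{Mini-batches and $D$-critical Points}

Let $\partial$ be the Clarke subdifferential. Following \citet{inna}, set
\[
D\J=\sum_{n=1}^N\partial\J_n,\qquad \crit=\{\theta\in\R^P\mid 0\in D\J(\theta)\}.
\]
Points of $\crit$ are called \emph{$D$-critical}. The map $D\J$ is tame and locally bounded, with closed graph and nonempty convex values. We use two results of that paper. First, along any absolutely continuous curve $c$, for a.e.\ $t$,
\begin{equation}\label{eq:chain}
(\J\circ c)'(t)=\langle g,\dot c(t)\rangle\quad\text{for all } g\in D\J(c(t)).
\end{equation}
Second, the set $\J(\crit)$ of $D$-critical values is finite.

The mini-batches $\mb_0,\mb_1,\ldots$ are independent and uniform among the subsets of $\{1,\ldots,N\}$ of a fixed nonzero size. At the iterate $\theta_k$ the algorithm receives
\[
g_k\in\frac{N}{|\mb_k|}\sum_{n\in\mb_k}\partial\J_n(\theta_k),
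\]
selected by an arbitrary rule depending on $\mb_0,\ldots,\mb_k$. With $\F_k=\sigma(\mb_0,\ldots,\mb_{k-1})$, we write
\[
w_k=\E[g_k\mid\F_k]\in D\J(\theta_k),\qquad \xi_k=g_k-w_k,\qquad \bar w(k,n)=\frac1n\sum_{j=k}^{k+n-1}w_j .
\]

\subsection{The Two Algorithms}

Operations on vectors are coordinate-wise, and $\theta_0\in\R^P$ is arbitrary. Given $\gamma>0$ and $\eps,v_0\geq0$ with $\eps+v_0>0$, the first algorithm is
\begin{equation}\tag{ADAGRAD}
v_{k+1}=v_k+g_k^2,\qquad \theta_{k+1}=\theta_k-\gamma\,\frac{g_k}{\sqrt{v_{k+1}}+\eps}.
\end{equation}
The second one starts from $m_0=v_0=0$ and reads
\begin{equation}\tag{ADAM}
\begin{cases}
m_{k+1}=\beta_1m_k+(1-\beta_1)g_k\\
v_{k+1}=\beta_{2,k}v_k+(1-\beta_{2,k})g_k^2\\
\theta_{k+1}=\theta_k-\gamma_k\,m_{k+1}/(\sqrt{v_{k+1}}+\eps).
\end{cases}
\end{equation}

\begin{assumption}[Hyper-parameters of ADAM]\label{ass}
We have $\beta_1\in[0,1)$ and $\eps\in(0,1]$. The numbers $\beta_{2,k}\in[0,1]$ converge to a limit $\beta_2$. The step-sizes are positive, with $\sum_k\gamma_k=+\infty$ and $\gamma_{k+1}/\gamma_k\to1$.
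\end{assumption}

The bias corrections of \citet{adam} are included. They amount to dividing $\gamma_k$ by $1-\beta_1^{k+1}$ and taking $\beta_{2,k}=\beta_2(1-\beta_2^k)/(1-\beta_2^{k+1})$.

\section{Convergence Results for ADAGRAD and ADAM}\label{sec:conv}

\subsection{Main Results}

\begin{theorem}[Convergence of ADAGRAD]\label{th:adagrad}
Almost surely on the event that the ADAGRAD sequence $(\theta_k)$ is bounded:
\begin{enumerate}
\item[(i)] $\J(\theta_k)$ converges to a $D$-critical value;
\item[(ii)] $\displaystyle\frac1{\log n}\sum_{k=1}^n\frac{\dist(\theta_k,\crit)}{k}\to0$;
\item[(iii)] if $\liminf_k v_{k,i}/k>0$ for each coordinate $i$, every accumulation point is $D$-critical.
\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence of ADAM]\label{th:adam}
Let $(\theta_k)$ be generated by ADAM under Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] Suppose that $\beta_2=1$ and $\gamma_k=o(1/\log k)$. Almost surely on the event that $(\theta_k)$ is bounded, $\J(\theta_k)$ converges and every accumulation point is $D$-critical.
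\end{enumerate}
Moreover, for all $R,\alpha>0$ there exist $\beta^\star<1$ and $\gamma^\star>0$, depending only on $R$, $\alpha$, $\beta_1$, the $\J_n$ and the batch size, with the following property. If $\beta^\star<\beta_2<1$, then almost surely on the event $\sup_k\|\theta_k\|\leq R$:
\begin{enumerate}
\item[(ii)] if $\gamma_k=o(1/\log k)$, then
\[
\limsup_k\dist(\theta_k,\crit)\leq\alpha\quad\text{and}\quad\limsup_k\J(\theta_k)-\liminf_k\J(\theta_k)\leq\alpha;
\]
\item[(iii)] if $\gamma_k\to\gamma\in(0,\gamma^\star]$, then $\limsup_n\frac1n\#\{k<n\mid\dist(\theta_k,\crit)>\alpha\}\leq\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Comments on Theorems~\ref{th:adagrad} and~\ref{th:adam}}

\begin{itemize}
\item On sharpness. When $\beta_1^2<\beta_2<1$, the conclusion of Theorem~\ref{th:adam}(i) fails on some convex loss, even without noise (Theorem~\ref{th:cexadam}). The hypothesis of Theorem~\ref{th:adagrad}(iii) cannot be dropped (Theorem~\ref{th:cexada}).

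\item On adaptivity. The hypothesis of Theorem~\ref{th:adagrad}(iii) makes all step-sizes comparable, which is the easy case. Parts (i) and (ii) also cover rarely active units and vanishing noise, for which the metric degenerates. Likewise $\beta^\star$ and $\gamma^\star$ do not depend on $\eps$, hence not on the condition number of the metric of ADAM.

\item On the scope. The proofs are unchanged if each $\partial\J_n$ is replaced by a tame conservative field with convex values, so they apply to the output of backpropagation \citep{bp}. The proof of Theorem~\ref{th:adam}(i) only uses that the matrices $H_k=\diag(\sqrt{v_{k+1}}+\eps)$ are symmetric, bounded and uniformly positive definite, with $H_{k+1}-H_k\to0$. It therefore applies to non-diagonal metrics as well.

\item On the limitations. As in \citet{davis} and \citet{inna}, we only consider bounded runs and we do not claim that $(\theta_k)$ converges. The thresholds $\beta^\star$ and $\gamma^\star$ come from compactness and are not explicit.
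\end{itemize}

\subsection{Preliminary Variational Results}

In the rest of Section~\ref{sec:conv} we fix $R>0$ and work on the event that all iterates lie in $\ball=\{\|\theta\|\leq R\}$. Let $L\geq1$ bound the norms of all possible mini-batch subgradients on $\ball$. Then $L$ also bounds $D\J$ on $\ball$, and $\J$ is $L$-Lipschitz there. In martingale arguments we tacitly multiply $g_k$, $w_k$ and $\xi_k$ by the indicator of $\{\theta_k\in\ball\}$.

For $\Lambda\subset\R^P\times\R\times\R^P$, the \emph{fiber} over $(x,z)$ is $\{g\mid(x,z,g)\in\Lambda\}$. The \emph{base} of $\Lambda$ is the set of pairs $(x,z)$ with nonempty fiber.

\begin{definition}[Isotropic set]
A tame set $\Lambda\subset\R^P\times\R\times\R^P$ is isotropic if every tame $C^1$ curve $t\mapsto(x,z,g)(t)$ in $\Lambda$ satisfies $\dot z=\langle g,\dot x\rangle$.
\end{definition}

By continuity it suffices to check this identity almost everywhere. Thus, by \eqref{eq:chain}, the compact set
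\[
\Lambda_\emptyset=\{(\theta,\J(\theta),g)\mid\theta\in\ball,\ g\in D\J(\theta)\}
\]
is isotropic. In general several values $z$ may lie above the same $x$.

Let $\co\Lambda$ be obtained by replacing each fiber of $\Lambda$ by its convex hull. For $I\subset\{1,\ldots,P\}$, let $\pi_I$ be the projection which sets the coordinates in $I$ to zero, and let
\[
\red_I\Lambda=\{(\pi_Ix,z,g)\mid(x,z,g)\in\Lambda,\ g_i=0\text{ for all }i\in I\}.
\]

Isotropic sets and their images are classical in microlocal geometry \citep[Chapter~8]{ks}. In optimization, the operation $\red_I$ is close to the parametric optimality formula of \citet{pauwels23}. Part (ii) of the next lemma is a variant of a theorem of \citet{schechtman} on one-parameter families of functions.

\begin{lemma}[Operations on isotropic sets]\label{lem:op}
\leavevmode
\begin{enumerate}
\item[(i)] Compact isotropic sets are stable under finite unions, $\co$ and $\red_I$.
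\item[(ii)] Let $(\Lambda^p)$ be a tame family of nonempty compact isotropic sets in a common ball. Any Hausdorff limit $\Lambda$ of a sequence of its members is isotropic.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Tameness and compactness are preserved, by Carath\'eodory's theorem in the case of $\co$. A tame curve in a finite union lies piecewise in one of the sets. By definable choice, along a tame curve in $\co\Lambda$ we can write $g$ as a convex combination of tame curves $g^0,\ldots,g^P$ with $(x,z,g^j)\in\Lambda$. Each satisfies $\dot z=\langle g^j,\dot x\rangle$ except at finitely many times, hence so does $g$. Finally, a tame curve in $\red_I\Lambda$ lifts to a tame curve in $\Lambda$ along which $\langle g,\dot x\rangle=\langle g,\pi_I\dot x\rangle$.

(ii) The set $\Lambda$ is tame by Theorem~\ref{th:haus}. Let $c=(x,z,g)$ be a tame $C^1$ curve in $\Lambda$. Definable choice gives a tame map $s\mapsto p(s)$ such that $\Lambda^{p(s)}$ is within Hausdorff distance $s>0$ of $\Lambda$. It then gives a tame map $\tilde c(s,t)\in\Lambda^{p(s)}$ with $\|\tilde c(s,t)-c(t)\|\leq s$.

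Fix $\eta>0$. By cell decomposition, any time interval contains a subinterval $(t_1,t_2)$ with the following property: on some rectangle $(0,s_0)\times(t_1,t_2)$ the map $\tilde c$ is $C^1$, and each coordinate of $\partial_t\tilde c-\dot c$ stays in one of the sets $(-\infty,-\eta)$, $[-\eta,\eta]$, $(\eta,+\infty)$. The mean value theorem with $s\to0$ excludes the first and the last. Each curve $\tilde c(s,\cdot)$ satisfies the isotropy identity. Letting $s\to0$, we get $|\dot z-\langle g,\dot x\rangle|\leq C\eta$ on $(t_1,t_2)$, where $C$ depends only on $P$ and the common ball. By density and continuity this holds at all times, and $\eta$ is arbitrary.
\end{proof}

The first part of the next lemma adapts the projection formula argument of \citet{bdls} and \citet{davis}. We will need it for discontinuous curves.

\begin{lemma}[Chain rule for isotropic sets]\label{lem:chain}
Let $\Lambda$ be compact and isotropic.
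\begin{enumerate}
\item[(i)] If $(x,z,g)(t)\in\Lambda$ for a.e.\ $t\in[0,1]$ and $(x,z)$ is differentiable a.e., then $\dot z=\langle g,\dot x\rangle$ a.e.
\item[(ii)] There is $C_\Lambda$ such that every $(x_0,z_0)\in\R^P\times\R$ has a neighborhood in which all points $(x,z)$ of the base satisfy $|z-z_0|\leq C_\Lambda\|x-x_0\|$.
\item[(iii)] Suppose that $(x^\ell,z^\ell)\to(x,z)$ a.e.\ on $[0,1]$, that $g^\ell\to g$ weakly in $L^2$, and that $\dist((x^\ell,z^\ell,g^\ell),\Lambda)\to0$ in measure. Then $(x,z,g)\in\co\Lambda$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We claim that the base of any isotropic set has a finite partition into $C^1$ submanifolds $\mathsf M$ such that $\zeta=\langle g,u\rangle$ whenever $p\in\mathsf M$, $(u,\zeta)\in T_p\mathsf M$ and $g$ is in the fiber over $p$. Decompose the base into $C^1$ cells. In a cell $\mathsf M$, the points $p$ at which the property fails form a tame set. Suppose that this set has interior in $\mathsf M$. Choose there a tame map $p\mapsto g(p)$ witnessing the failure. It is $C^1$ on a smaller open set, and a tame $C^1$ curve in that set with a witnessing tangent vector contradicts isotropy. Hence the closure in $\mathsf M$ of the bad set has dimension less than $\dim\mathsf M$. Removing these closures and arguing by induction on the dimension of the base proves the claim.

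A subset of $\R$ has at most countably many isolated points. So a.e.\ $t$ is a non-isolated point of one of the sets $\{\tau\mid(x,z)(\tau)\in\mathsf M\}$. If the derivative exists at such a time, it is tangent to $\mathsf M$, which gives (i).

(ii) Take $C_\Lambda=\sqrt P\sup_\Lambda\|g\|$. If the statement fails, curve selection and definable choice give a tame curve $(x,z,g)(s)$ in $\Lambda$ with $(x,z)(s)\to(x_0,z_0)$ as $s\downarrow0$ and $|z(s)-z_0|>C_\Lambda\|x(s)-x_0\|$. For small $s$ the curve is $C^1$ with monotone coordinates. Integrating $\dot z=\langle g,\dot x\rangle$ gives $|z(s)-z_0|\leq\sup_\Lambda\|g\|\,\|x(s)-x_0\|_1$, a contradiction.

(iii) Along a subsequence the distance tends to zero a.e. For a.e.\ $t$, the sequence $g^\ell(t)$ is then bounded and its accumulation points lie in the fiber over $(x,z)(t)$. We conclude with Mazur's lemma.
\end{proof}

We deduce a descent inequality which is uniform in the length scale $r$ and allows a singular metric.

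\begin{lemma}[Descent at every scale]\label{lem:descent}
For all $M,\Theta,\eta>0$ there is $\delta>0$ with the following property. Let $n\geq1/\delta$, $r>0$, and let $H$ be a symmetric matrix with $0\preceq H\preceq\Theta\,\mathrm{Id}$. Let $\theta_0,\ldots,\theta_n\in\ball$ and $w_j\in D\J(\theta_j)$ be any points satisfying
\[
n\sum_{j<n}\|\theta_{j+1}-\theta_j\|^2\leq M^2r^2,\qquad
\max_{l\leq n}\Big\|H\,\frac{\theta_l-\theta_0}{r}+\frac1n\sum_{j<l}w_j\Big\|\leq\delta .
\]
Then $\J(\theta_n)-\J(\theta_0)\leq r\big(\eta-\|\bar w(0,n)\|^2/\Theta\big)$.
\end{lemma}

\begin{proof}
Otherwise, take a counterexample for each $\delta=1/\ell$. Let $x^\ell$ and $z^\ell$ interpolate linearly the values $(\theta_j-\theta_0)/r$ and $(\J(\theta_j)-\J(\theta_0))/r$ at the times $j/n$. Let $w^\ell=w_j$ on $[j/n,(j+1)/n)$. The $L^2$ norms of $\dot x^\ell$ and $\dot z^\ell$ are at most $M$ and $LM$. The sets
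\[
\Lambda^{\theta_0,r}=\Big\{\Big(\frac{\theta-\theta_0}{r},\frac{\J(\theta)-\J(\theta_0)}{r},g\Big)\ \Big|\ \theta\in\ball,\ \|\theta-\theta_0\|\leq Mr,\ g\in D\J(\theta)\Big\}
\]
form a tame family of compact isotropic sets in a common ball, and they contain the points $(x^\ell,z^\ell,w^\ell)(j/n)$.

Along a subsequence, $(x^\ell,z^\ell)$ converges uniformly to an absolutely continuous curve $(x,z)$, $w^\ell$ converges weakly to some $w$, the matrices converge to some $H$, and the sets converge to some $\Lambda$. The second hypothesis gives $H\dot x=-w$ a.e. By Lemma~\ref{lem:op}, $\co\Lambda$ is isotropic. Lemma~\ref{lem:chain}(iii) and (i) then yield
\[
\dot z=\langle w,\dot x\rangle=-\langle H\dot x,\dot x\rangle\leq-\|w\|^2/\Theta\quad\text{a.e.}
\]
Hence $z(1)\leq-\|\int_0^1w\|^2/\Theta$, whereas the counterexamples give $z(1)\geq\eta-\|\int_0^1w\|^2/\Theta$.
\end{proof}

\subsection{Proof of Convergence for ADAGRAD}

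Set $h_k=(\sqrt{v_k}+\eps)/\gamma$, so that $h_{k+1}(\theta_{k+1}-\theta_k)=-g_k$. One can think of $h_{k,i}$ as the number of iterations that coordinate $i$ needs in order to react. We have
\begin{equation}\label{eq:h}
0\leq h_{k+n,i}-h_{k,i}\leq L\sqrt n/\gamma .
\end{equation}
Let $I_0$ be the set of coordinates for which $(h_{k,i})_k$ is bounded. Since $g_{k,i}\to0$ for $i\in I_0$ and $h_{k,i}\to\infty$ otherwise, $\theta_{k+1}-\theta_k\to0$.

\begin{lemma}[Integrated form of ADAGRAD]\label{lem:noise}
Almost surely, $w_{k,i}\to0$ for $i\in I_0$, and for every coordinate $i$,
\begin{equation}\label{eq:int}
\max_{l\leq n}\Big|h_{k,i}(\theta_{k+l,i}-\theta_{k,i})+\sum_{j=k}^{k+l-1}w_{j,i}\Big|=o(n+h_{k,i})\quad\text{as }n\to\infty,\text{ uniformly in }k.
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $i$. Summation by parts gives
\[
h_k(\theta_{k+l}-\theta_k)+\sum_{j=k}^{k+l-1}g_j=-\sum_{j=k}^{k+l-1}(h_{j+1}-h_j)(\theta_{k+l}-\theta_j),
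\]
which is $O(\sqrt n)$ by \eqref{eq:h}. It remains to bound the sums of the $\xi_j$.

Fix a rational $\eta>0$. Call step $j$ \emph{active} if the event $|g_j|>\eta$ has positive probability given $\F_j$. This probability is then at least $2^{-N}$. At an inactive step, $|w_j|\leq\eta$ and $|\xi_j|\leq2\eta$. At most $v_k/\eta^2$ indices $j<k$ satisfy $|g_j|>\eta$. So, by L\'evy's extension of the Borel--Cantelli lemma \citep[Section~12.15]{williams}, the number $a_k$ of active steps before $k$ is almost surely $O(h_k^2)$. If $h_k$ is bounded there are finitely many active steps, which proves the first assertion.

Let $\zeta_1,\zeta_2,\ldots$ be the values of $\xi_j$ at the successive active steps, completed by zeros if necessary. These are martingale differences bounded by $2L$. By Azuma's inequality, the event
\[
|\zeta_{a+1}+\cdots+\zeta_{a+l}|>6L\sqrt{l\log(a+l+1)}
\]
has probability at most $2(a+l+1)^{-4}$. Almost surely it occurs for finitely many pairs $(a,l)$. Hence, for a random constant $C$ and all $l\leq n$,
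\[
\Big|\sum_{j=k}^{k+l-1}\xi_j\Big|\leq2\eta n+C\sqrt{n\log(a_k+n+1)}=2\eta n+o(n+h_k).
\]
Since $\eta$ is arbitrary, \eqref{eq:int} follows.
\end{proof}

From now on we fix a run satisfying Lemma~\ref{lem:noise}, and we write
\[
z_j=\J(\theta_j),\qquad\rise(k,n)=\max_{k\leq j\leq j'\leq k+n}(z_{j'}-z_j).
\]
A \emph{window sequence} is a sequence of integers $(k,n)=(k_\ell,n_\ell)$, both tending to infinity, such that all limits $c_i=\lim_\ell h_{k,i}/n\in[0,+\infty]$ exist. Its \emph{fast set} is $I=\{i\mid c_i=0\}$, which contains $I_0$. Starting from $\Lambda_\emptyset$, define for nonempty $I$
\[
\Lambda_I=\co\bigcup_{I'\subsetneq I}\red_I\Lambda_{I'} .
\]
By Lemma~\ref{lem:op}, every $\Lambda_I$ is compact and isotropic, with convex fibers. It describes the potential seen by the slow coordinates when those in $I$ are at equilibrium.

\begin{proposition}[Descent with several time scales]\label{prop:multi}
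For every window sequence, with fast set $I$:
\begin{enumerate}
\item[(A)] $\rise(k,n)\to0$;
\item[(B)] if $z_{k+n}-z_k\to0$, then every accumulation point $(x,z,w)$ of $(\pi_I\theta_k,z_k,\bar w(k,n))$ belongs to $\Lambda_I$, and $w_i=0$ whenever $c_i<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We argue by induction on the cardinality of $I$. It is enough to find, in any subsequence, a further subsequence along which the conclusions hold, so we extract freely.

\emph{Step 1: sub-windows.} For $k\leq j\leq k+n$, let $\nu(j)=1$ if $I=I_0$, and $\nu(j)=\lceil\max_{i\in I}h_{j,i}\rceil$ otherwise. By \eqref{eq:h}, $\nu(j)=o(n)$ uniformly in $j$. Put $X_j=(\pi_I\theta_j,z_j,\bar w(j,\nu(j)))$. We claim that:
\begin{enumerate}
\item[(a)] $\rise(j,\nu(j))\to0$ uniformly in $j$;
\item[(b)] for each $\eta>0$ there is $\mu\in(0,\eta]$ such that, for large $\ell$, every $j$ satisfies $z_{j+\nu(j)}\leq z_j-\mu$ or $\dist(X_j,\Lambda_I)<\eta$.
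\end{enumerate}
If $I=I_0$, then (a) holds because the steps vanish. Also $\dist(X_j,\Lambda_I)\to0$, because $(\theta_j,z_j,w_j)\in\Lambda_\emptyset$ and $w_{j,i}\to0$ for $i\in I_0$.

If $I\neq I_0$, choose any indices $j=j_\ell$. Along a subsequence, $(j,\nu(j))$ is a window sequence whose limits satisfy $\max_{i\in I}c'_i=1$ and $c'_i=\infty$ for $i\notin I$. Its fast set $I'$ is thus strictly contained in $I$. The induction hypothesis (A) gives (a). If (b) failed, we could choose the indices so that $\dist(X_j,\Lambda_I)\geq\eta$ and, in view of (a), $z_{j+\nu(j)}-z_j\to0$. By the induction hypothesis (B), $X_j$ would accumulate in $\red_I\Lambda_{I'}\subset\Lambda_I$, a contradiction.

\emph{Step 2: the slow coordinates.} For $t\in[0,1]$, let $(x^\ell,z^\ell,w^\ell)(t)=(\pi_I\theta_j,z_j,w_j)$ with $j=k+\lfloor tn\rfloor$. We may assume that $x^\ell(0)$ converges and that $w^\ell\to w$ weakly in $L^2$. Dividing \eqref{eq:int} by $n+h_{k,i}$ shows that $x^\ell$ converges uniformly to a Lipschitz curve $x$, with
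\begin{equation}\label{eq:slow}
w_i=-c_i\dot x_i\quad\text{if }c_i<\infty,\qquad\dot x_i=0\quad\text{if }c_i=\infty .
\end{equation}
The fast coordinates need not converge. We show next that the values $z^\ell$ nevertheless do, along a subsequence.

\emph{Step 3: barriers.} Say that a level $a\in\R$ is \emph{free} on $[s,t]$ if $(x(\tau),a)$ is outside the base of $\Lambda_I$ for all $\tau\in[s,t]$. Let $s_\ell\leq t_\ell$ tend to $s$ and $t$. We claim that
\begin{equation}\label{eq:barrier}
a\text{ free on }[s,t]\ \text{ and }\ z^\ell(s_\ell)\leq a\text{ for large }\ell\quad\Longrightarrow\quad\limsup_\ell z^\ell(t_\ell)\leq a .
\end{equation}
Choose $\eta>0$ such that the points $(x(\tau),a)$, $\tau\in[s,t]$, are at distance at least $3\eta$ from the base. Let $\ell$ be large and let $j$ be an index between those of $s_\ell$ and $t_\ell$, with $z_j\leq a$. If $z_j\geq a-\eta$, then $\dist(X_j,\Lambda_I)\geq\eta$, so $z_{j+\nu(j)}\leq a$ by (b). If $z_j<a-\eta$, the same conclusion follows from (a). Iterating $j\mapsto j+\nu(j)$, and using (a) on the last sub-window, proves \eqref{eq:barrier}.

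Let $\kappa=1+C_{\Lambda_I}\mathrm{Lip}(x)$. We now prove that
\begin{equation}\label{eq:onesided}
\limsup_\ell\big(z^\ell(t_\ell)-z^\ell(s_\ell)\big)\leq2\kappa(t-s).
\end{equation}
We may suppose that $z^\ell(s_\ell)$ converges. Let $a$ be larger than its limit. By Lemma~\ref{lem:chain}(ii), the base has finitely many points above $x(s)$. If $s=t$, we can thus take $a$ free and arbitrarily close to the limit, and apply \eqref{eq:barrier}.

If $s<t$, set $b(\tau)=a+2\kappa(\tau-s)$. By Lemma~\ref{lem:chain}(ii) at $(x(\tau),b(\tau))$, there is $\rho(\tau)>0$ such that both levels $b(\tau)\pm\kappa\rho$ are free on $[\tau-\rho,\tau+\rho]\cap[0,1]$ for all $0<\rho\leq\rho(\tau)$. By compactness (Cousin's lemma), there is a subdivision $s=\tau_0<\cdots<\tau_q=t$ with $\tau_{p+1}-\tau_p\leq\max(\rho(\tau_p),\rho(\tau_{p+1}))$ for all $p$. The level $(b(\tau_p)+b(\tau_{p+1}))/2$ is then free on $[\tau_p,\tau_{p+1}]$. Applying \eqref{eq:barrier} on these intervals in turn gives $\limsup z^\ell(t_\ell)\leq b(t)$, whence \eqref{eq:onesided}.

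As $s_\ell$ and $t_\ell$ are arbitrary in \eqref{eq:onesided}, the function $z^\ell(t)-2\kappa t$ is uniformly within $o(1)$ of its running infimum. By Helly's theorem we may assume that $z^\ell\to z$ pointwise on $[0,1]$, with $z(t)-2\kappa t$ non-increasing. In particular $z$ is differentiable a.e., and
\begin{equation}\label{eq:bv}
z(t)-z(s)\leq\int_s^t\dot z\qquad\text{for all }s\leq t.
\end{equation}

\emph{Step 4: the limit lies in $\Lambda_I$.} Cut the window into consecutive sub-windows $[j,j+\nu(j)]$, leaving a remainder of length $o(n)$. Let $\hat w^\ell$ be obtained by averaging $w^\ell$ on each piece. The mesh tends to zero, so $\hat w^\ell\to w$ weakly.Fix $\eta$ and take $\mu$ as in (b). A sub-window on which the loss drops by at least $\mu$ lowers the running infimum of Step~3 by at least $\mu/2$. The number of such sub-windows is therefore bounded, and their total length is $o(n)$. On any other sub-window, $\dist(X_j,\Lambda_I)<\eta$, the loss stays within $\eta+o(1)$ of $z_j$ by (a), and $x^\ell$ varies by $o(1)$. Thus $\dist((x^\ell,z^\ell,\hat w^\ell),\Lambda_I)\to0$ in measure. Lemma~\ref{lem:chain}(iii) gives $(x,z,w)\in\Lambda_I$ a.e.

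\emph{Step 5: conclusion.} By Lemma~\ref{lem:chain}(i) and \eqref{eq:slow},
\begin{equation}\label{eq:energy}
\dot z=\langle w,\dot x\rangle=-\sum_{0<c_i<\infty}c_i\dot x_i^2\quad\text{a.e.}
\end{equation}
So $z$ is non-increasing, by \eqref{eq:bv}. Let the times $s_\ell\leq t_\ell$ realize $\rise(k,n)$ and tend to $s\leq t$. If $s=t$, then (A) follows from \eqref{eq:onesided}. Otherwise, for small $\rho>0$, \eqref{eq:onesided} gives
\[
\limsup_\ell\rise(k,n)\leq4\kappa\rho+z(t-\rho)-z(s+\rho)\leq4\kappa\rho,
\]
and (A) follows again.

Under the hypothesis of (B), $z$ is constant. By \eqref{eq:energy} and \eqref{eq:slow}, $x$ is constant and $w_i=0$ whenever $c_i<\infty$. Hence $w(t)$ lies a.e.\ in the compact convex fiber of $\Lambda_I$ over $(x(0),z(0))$. So does $\int_0^1w=\lim\bar w(k,n)$, which proves (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adagrad}]
Suppose that $(z_k)$ does not converge. Then there are $k_\ell,n_\ell\to\infty$ such that $z_{k_\ell+n_\ell}-z_{k_\ell}$ is bounded below by a positive number. Some subsequence is a window sequence, which contradicts Proposition~\ref{prop:multi}(A). Thus $\J(\theta_k)$ converges.

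For $k\geq1$, set
\[
e_k=\sqrt k\sum_{j=k}^{k+\lceil\sqrt k\rceil}\|\theta_{j+1}-\theta_j\|^2 .
\]
We claim that if $\theta_k\to\bar\theta$ along a subsequence with $e_k\leq E$, then $\bar\theta\in\crit$. Fix $\rho\in(0,1)$ and let $n=\lceil\rho\sqrt k\rceil$. For large $k$ in the subsequence, $n\sum_{j=k}^{k+n-1}\|\theta_{j+1}-\theta_j\|^2\leq2\rho E$. The matrices $H=\diag(h_k)/n$ are bounded by \eqref{eq:h}. By \eqref{eq:int}, Lemma~\ref{lem:descent} applies to $\theta_k,\ldots,\theta_{k+n}$ with $r=1$ and any $\eta>0$, once $k$ is large. Since the loss converges, $\bar w(k,n)\to0$. These iterates stay within $\sqrt{2\rho E}$ of $\theta_k$. Hence $0$ lies in the convex hull of the union of the $D\J(\theta)$ with $\|\theta-\bar\theta\|\leq\sqrt{2\rho E}$. Letting $\rho\to0$ proves the claim.

Using $1-1/u\leq\log u$, we have
\[
\sum_{j<n}\|\theta_{j+1}-\theta_j\|^2\leq\gamma^2\sum_{i=1}^P\log\frac{v_{n,i}+\eps^2}{v_0+\eps^2}=O(\log n).
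\]
An index $j$ appears in $e_k$ for at most $\sqrt j+2$ values of $k$, all at least $j/2$. It follows that $\sum_{k\leq n}e_k/k\leq C\log n$ for $n\geq2$. So the set $\{k\mid e_k>E\}$ has upper logarithmic density at most $C/E$. For $E>C$ its complement is infinite, and by the claim $\dist(\theta_k,\crit)\to0$ along this complement. This proves (i), and letting $E\to\infty$ proves (ii). Under the hypothesis of (iii), $\|\theta_{k+1}-\theta_k\|^2=O(1/k)$, so $(e_k)$ is bounded and the claim applies to every accumulation point.
\end{proof}

\subsection{Proof of Convergence for ADAM}

Let $H_k=\diag(\sqrt{v_{k+1}}+\eps)$, $u_k=H_k^{-1}m_{k+1}$ and $t_k=\sum_{j<k}\gamma_j$, so that $\theta_{k+1}=\theta_k-\gamma_ku_k$. We have
\begin{equation}\label{eq:adambounds}
\|m_k\|\leq L,\quad\|u_k\|\leq L/\eps,\quad\|H_k\|\leq L+1,\quad\|H_k-H_{k-1}\|\leq L\sqrt{1-\beta_{2,k}} .
\end{equation}
We first bound the mean speed independently of $\eps$, by a logarithmic estimate in the manner of \citet{defossez}.

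\begin{lemma}[Mean speed of ADAM]\label{lem:speed}
Let $M_0=L^2/\eps^2$ if $\beta_2=1$, and $M_0=3P$ if $\max\big(\frac12,\frac{2\beta_1}{1+\beta_1}\big)<\beta_2<1$. For large $a$ and all $b>a$,
\[
\sum_{j=a}^{b-1}\gamma_j\|u_j\|^2\leq M_0(t_b-t_a)+O\Big(\sup_{j\geq a}\gamma_j\Big).
\]
\end{lemma}

\begin{proof}
The first case follows from \eqref{eq:adambounds}. In the second, fix a coordinate and put $\tilde v_k=v_k+\eps^2$, $p_k=g_k^2/\tilde v_{k+1}$ and $q_k=m_{k+1}^2/\tilde v_{k+1}\geq u_k^2$. The sequences $\log\tilde v_k$, $p_k$ and $q_k$ are bounded. From $\tilde v_{k+1}\geq\beta_{2,k}\tilde v_k+(1-\beta_{2,k})g_k^2$ and the convexity of the square, we get for large $k$
\[
(1-\beta_{2,k})p_k\leq\log\frac{\tilde v_{k+1}}{\beta_{2,k}\tilde v_k},\qquad q_k\leq\frac{1+\beta_1}{2}q_{k-1}+(1-\beta_1)p_k .
\]
Average these inequalities over $n$ consecutive indices starting at $k$, and let $k,n\to\infty$. The mean of $p$ is asymptotically at most $-\log\beta_2/(1-\beta_2)\leq2\log2$. The mean of $q$ is then asymptotically at most $4\log2<3$. Since $\gamma_{k+1}/\gamma_k\to1$, there is $n$ such that $\sum\gamma_j\|u_j\|^2\leq3P\sum\gamma_j$ on any late stretch of $n$ indices. It remains to cut $[a,b)$ into such stretches and a remainder.
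\end{proof}

Given $n$, we group the iterations in blocks $[k,k+n)$, where $k$ is a multiple of $n$, and we set
\[
r_k=t_{k+n}-t_k,\qquad s_k^2=\frac1{r_k}\sum_{j=k}^{k+n-1}\gamma_j\|u_j\|^2 .
\]
By the Cauchy--Schwarz inequality, the path $\theta_k,\ldots,\theta_{k+n}$ has length at most $r_ks_k$.

\begin{lemma}[Descent over a block]\label{lem:block}
For every $\eta>0$ there exist $n$ and $\bar\beta<1$, independent of $\eps$ and of the schedules, such that if $\beta_2>\bar\beta$, all late blocks satisfy
\begin{equation}\label{eq:block}
\J(\theta_{k+n})-\J(\theta_k)\leq r_k\Big(\eta+\eta s_k^2+Z_k-\frac{\|\bar w(k,n)\|^2}{L+1}\Big).
\end{equation}
Here the $Z_k\geq0$ are uniformly bounded and $\F_{k+n}$-measurable, with $\E[Z_k\mid\F_k]\leq\eta$.
\end{lemma}

\begin{proof}
Choose $M$ such that $Ls+L\leq\eta s^2$ for all $s\geq M$. Let $\delta$ be given by Lemma~\ref{lem:descent} for the parameters $(2M,L+1,\eta)$. Call a block \emph{noisy} if $\max_{l\leq n}\|\sum_{j=k}^{k+l-1}\xi_j\|>\delta n/4$. By Doob's inequality, this has conditional probability at most $16L^2/(\delta^2n)$. Let $Z_k=L(M+1)$ on noisy blocks and $Z_k=0$ on the others. Fix $n\geq1/\delta$ so large that $\E[Z_k\mid\F_k]\leq\eta$ and $2L/((1-\beta_1)n)\leq\delta/4$. Then fix $\bar\beta<1$ with $nLM(1-\bar\beta)^{1/2}\leq\delta/4$.

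The left side of \eqref{eq:block} is at most $Lr_ks_k$, and $\|\bar w(k,n)\|^2/(L+1)\leq L$. So \eqref{eq:block} holds if $s_k\geq M$ or if the block is noisy. Consider any other late block. For $l\leq n$, with sums over $k\leq j<k+l$,
\begin{align*}
H_k\frac{\theta_{k+l}-\theta_k}{r_k}+\frac1n\sum w_j
={}&\sum\frac{\gamma_j}{r_k}(H_j-H_k)u_j+\sum\Big(\frac1n-\frac{\gamma_j}{r_k}\Big)m_{j+1}\\
&+\frac{\beta_1(m_{k+l}-m_k)}{(1-\beta_1)n}-\frac1n\sum\xi_j .
\end{align*}
Each of the four terms has norm at most $\delta/4$, by \eqref{eq:adambounds}, our choices, and the fact that $n\gamma_j/r_k\to1$. This fact also gives $n\sum_{j=k}^{k+n-1}\|\theta_{j+1}-\theta_j\|^2\leq2r_k^2s_k^2\leq(2M)^2r_k^2$. Lemma~\ref{lem:descent} now yields \eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adam}]
Fix $\alpha>0$ and let $M_0$ be as in Lemma~\ref{lem:speed}. Define
\[
G(\theta)=\frac{\dist(0,D\J(\theta))^2}{L+1},\qquad\mu(\rho)=\min\Big(1,\ \inf\{G(\theta)\mid\theta\in\ball,\ \dist(\theta,\crit\cap\ball)\geq\rho\}\Big).
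\]
Since $G$ is lower semicontinuous, $\mu(\rho)>0$ for $\rho>0$.

\emph{Vanishing step-sizes.} Let $T=\alpha/(2\sqrt{M_0})$. Choose $\rho\in(0,\alpha/2]$ such that $2L\rho$ is smaller than $\alpha$, than $\mu(\alpha/2)T/2$, and than the gaps between $D$-critical values. Apply Lemma~\ref{lem:block} with $\eta(2+M_0)=\mu(\rho)/2$, and assume that $\beta_2>\bar\beta$.

Let $\theta(\cdot)$ interpolate the points $\theta(t_k)=\theta_k$ linearly. It is Lipschitz continuous. Call \emph{limit curve} any locally uniform limit $c\colon\R\to\ball$ of shifts $\theta(\tau_\ell+\cdot)$ with $\tau_\ell\to\infty$. By Lemma~\ref{lem:speed}, limit curves are $\sqrt{M_0}$-Lipschitz.

The variables $Z_k-\E[Z_k\mid\F_k]$ are bounded martingale differences and $r_k=o(1/\log k)$. Almost surely, their sums with weights $r_k$ therefore tend to zero uniformly on late time intervals of bounded length \citep[Proposition~1.4 and Remark~1.5]{bhs}. Blocks have vanishing diameter, so if $\theta_k\to\theta$ along a sequence of blocks, then $\bar w(k,n)$ accumulates only in $D\J(\theta)$. Summing \eqref{eq:block} and using Lemma~\ref{lem:speed} and Fatou's lemma, we find that every limit curve satisfies
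\begin{equation}\label{eq:limit}
\J(c(t))-\J(c(s))\leq\int_s^t\Big(\frac{\mu(\rho)}2-G(c(\tau))\Big)\,\mathrm d\tau\qquad\text{for all }s\leq t.
\end{equation}

The set $\mathsf U=\J(\crit)+[-L\rho,L\rho]$ is a finite disjoint union of intervals of length $2L\rho$. By \eqref{eq:limit}, $\J\circ c$ is strictly decreasing near any time at which its value is outside $\mathsf U$. Let $[z_-,z_+]$ be the set of accumulation values of $\J(\theta_k)$. We claim that it is contained in $\mathsf U$. Let $a=z_+$ or $a\in(z_-,z_+)$. There is a limit curve with $\J(c(0))=a$ and $\J(c(t))\leq a$ for small $t<0$. For $a=z_+$ this is clear. Otherwise fix $a'\in(z_-,a)$, and shift at times when the loss first reaches $a$ after having been below $a'$. Such a curve is not strictly decreasing near $0$, so $a\in\mathsf U$. Since $\mathsf U$ is closed, the claim follows, and $z_+-z_-\leq2L\rho\leq\alpha$.

Suppose now that some accumulation point is at distance more than $\alpha$ from $\crit$. A limit curve starting there stays at distance at least $\alpha/2$ from $\crit$ during $[0,T]$. By \eqref{eq:limit}, the loss drops along it by at least $\mu(\alpha/2)T/2>z_+-z_-$, which is impossible.

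With $M_0=3P$ this proves (ii), with a threshold that does not depend on $\eps$. If $\beta_2=1$, the condition $\beta_2>\bar\beta$ holds for all $\alpha$ and $R$, which proves (i).

\emph{Constant step-size.} Take $M_0=3P$ and apply Lemma~\ref{lem:block} with $\eta(2+M_0)=\alpha\mu(\alpha)/4$. Now $r_k\to n\gamma$. By Lemma~\ref{lem:speed}, the upper Ces\`aro mean of $s_k^2$ over the blocks is at most $M_0$. Sum \eqref{eq:block} and use the law of large numbers for bounded martingale differences. The upper Ces\`aro mean of $\|\bar w(k,n)\|^2/(L+1)$ is then at most $\alpha\mu(\alpha)/4$.

By compactness, and since $D\J$ has closed graph and convex values, there is $d>0$ with the following property. A block of diameter at most $d$ which contains a point at distance more than $\alpha$ from $\crit$ satisfies $\|\bar w(k,n)\|^2/(L+1)\geq\mu(\alpha)/2$. Such blocks have upper density at most $\alpha/2$. Blocks of diameter more than $d$ satisfy $r_ks_k>d$, so their upper density is at most $M_0(n\gamma/d)^2$. Choosing $\gamma^\star$ with $M_0(n\gamma^\star/d)^2\leq\alpha/2$ proves (iii).
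\end{proof}

\section{Sharpness of the Convergence Results}\label{sec:sharp}

In this section $\theta=(x,y)\in\R^2$.

\subsection{ADAM Fails for Every Constant $\beta_2$, Even Without Noise}

\citet{reddi} observed that ADAM underweights gradients that are large and rare, and they produced such gradients by varying the loss between iterations. We show that a single kink of a fixed convex function produces them by itself. Failures of sign descent on non-smooth convex functions were found by \citet{karimireddy}. For $A\geq1$, $\delta>0$ and $\rho\in\{1,+\infty\}$, let
\[
\J^\rho(x,y)=\psi(x+\delta y)+\delta\chi(y),\qquad\psi(s)=\max(As,-s),\qquad\chi(y)=|y|+2A\max(0,-y-\rho).
\]
Both functions are convex, piecewise linear and coercive, and the origin is their only critical point. We take $N=1$ and the subgradient given by $\psi'(0)=-1$ and any selection $\chi'$ of $\partial\chi$.

\begin{theorem}[Divergence of full-batch ADAM]\label{th:cexadam}
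Let $\beta_1^2<\beta_2<1$ and $\eps\in(0,1]$. There exist $A$ and $\delta$ such that, for every initialization and all schedules satisfying Assumption~\ref{ass}:
\begin{enumerate}
\item[(i)] ADAM applied to $\J^\infty$ satisfies $\J^\infty(\theta_k)\to+\infty$;
\item[(ii)] if $\gamma_k\to0$, ADAM applied to $\J^1$ converges to the non-critical point $(\delta,-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s_k=x_k+\delta y_k$. Here $g_k$, $m_k$, $v_k$ and $u_k=m_{k+1}/(\sqrt{v_{k+1}}+\eps)$ refer to the coordinate $x$. Thus $g_k=A$ if $s_k>0$, and $g_k=-1$ otherwise.

\emph{Choice of the constants.} Fix $\beta_1^2<\beta_-<\beta_2<\beta_+<1$. For large $j\leq k$ we have $v_{k+1}\geq(1-\beta_+)\beta_-^{k-j}g_j^2$, while $|m_{k+1}|\leq\sum_{j\leq k}\beta_1^{k-j}|g_j|$. Hence $|u_k|\leq U$ for large $k$, with $U$ independent of $A$ and $\delta$.

Let $T=O(\log A)$ be the least integer with $(A+1)\beta_1^T\leq1/2$ and $A^2\beta_+^T\leq1$, and let $c=1/6$. Let $k$ be large. If the last $T$ gradients equal $-1$, then $m_{k+1}\leq-1/2$ and $v_{k+1}\leq2$, so $u_k\leq-c$. If they equal $A$, then $m_{k+1}\geq A/2$ and $v_{k+1}\leq A^2$, so $u_k\geq c$. Put
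\[
T'=T+1+\lceil4(U+c)(T+1)/c\rceil=O(\log A).
\]
Choose $A$ so large that $A\geq4(T'+1)$. Then choose $\delta$ with $4A\delta^2/\eps\leq c/2$ and $16A^2\delta/\eps\leq1/2$.

\emph{The large gradient is too frequent.} The gradient in $y$ is $\delta q_k$, where $q_k=g_k+\chi'(y_k)$ and $|q_k|\leq4A$. Thus $\delta|y_{k+1}-y_k|\leq c\gamma_k/2$. For large $k$ it follows that $|s_{k+1}-s_k|\leq(U+c)\gamma_k$. It also follows that, after $T$ equal gradients, $s_k$ moves toward the other side of the kink by at least $c\gamma_k/2$. Since $\sum\gamma_k=+\infty$, the gradient switches infinitely often.

Suppose that $g_{k-1}\neq g_k=\cdots=g_{k+T'}$ for some large $k$. Let $\bar\gamma$ be the largest step-size on this stretch, so that all the others are at least $\bar\gamma/2$. Then $|s_{k+T}|\leq(U+c)(T+1)\bar\gamma$. Each of the next $T'-T$ steps moves $s$ by at least $c\bar\gamma/4$ toward the other side, so $s$ crosses the kink, a contradiction. Therefore any $T'+1$ consecutive late gradients take both values, and their mean is at least $(A-T')/(T'+1)\geq3$. Moreover $s_k\to0$ if $\gamma_k\to0$.

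\emph{The coordinate $y$ moves uphill.} Let $\delta\hat q_k$ be the momentum of the coordinate $y$. Its second moment is at most $(4A\delta)^2$, so
\[
y_{k+1}-y_k=-\frac{\gamma_k\delta}{\eps}(\hat q_{k+1}+e_k),\qquad|e_k|\leq16A^2\delta/\eps\leq1/2 .
\]
Fix a multiple $n$ of $T'+1$ with $8A/((1-\beta_1)n)\leq1/4$. On a stretch of $n$ steps, the means of $\hat q_{k+1}$ and $q_k$ differ by at most $1/4$. On a late stretch, the mean of $q_k$ is at least $2$ if $y_k>-\rho$ throughout, and at most $-2$ if $y_k<-\rho$ throughout. Since $\gamma_{k+1}/\gamma_k\to1$, in both cases $y$ moves in the direction of $-\rho$ by at least $\delta/\eps$ times the sum of the step-sizes of the stretch. If $\rho=+\infty$, this gives $y_k\to-\infty$, hence (i). If $\rho=1$ and $\gamma_k\to0$, it gives $y_k\to-1$, hence (ii).
\end{proof}

\subsection{ADAGRAD Can Have Non-critical Accumulation Points}

In the next example the fast coordinate $x$ visits a non-critical region infinitely often, but always too briefly for the slow coordinate $y$ to react. Let
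\begin{align*}
\J(x,y)&=|y|\big(1+\max(0,|x|-2)\big)+y\,a(x),\qquad a(x)=4\max(0,1-4x^2),\\
Q(x,y)&=\max\big(-\tfrac12,\min(x,\tfrac12)\big)+xy/8 .
\end{align*}
We take $\J_1=(\J+Q)/2$, $\J_2=(\J-Q)/2$ and batches of size one. At kinks we use the limits of the gradients from the sides $y>0$ and $\frac12<|x|<2$.

\begin{theorem}[Exceptional iterates of ADAGRAD]\label{th:cexada}
Run ADAGRAD on this loss with $\gamma=v_0=1$, $\eps=0$ and $\theta_0=(3/2,0)$. With positive probability, $(\theta_k)$ is bounded and has an accumulation point which is not $D$-critical.
\end{theorem}

\begin{proof}
Call a step \emph{inner} if $|x|<1/2$, and \emph{outer} otherwise. With independent uniform signs $\sigma$ and $\sign(0)=1$, the subgradients are
\begin{align*}
g_x&=\sigma(\mathbf 1_{\rm in}+y/8)+y\,a'(x)+|y|\sign(x)\mathbf 1_{|x|>2},\\
g_y&=\sign(y)\big(1+\max(0,|x|-2)\big)+a(x)+\sigma x/8 .
\end{align*}
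Each coordinate moves by at most $1$ per step, and $x$ does not move outward when $|x|>2$. So $|x_k|\leq3$ and $g_y$ is bounded. At outer steps, $\sign(y)g_y\geq1/2$. At a point $(x,0)$ with $|x|\leq1/4$, all elements of $D\J$ have second coordinate at least $a(x)-1\geq2$. It thus suffices to show that, with positive probability, $y_k\to0$ and $|x_k|\leq1/4$ infinitely often. Write $v_k=(p_k,q_k)$.

\emph{A Lyapunov function.} Choose a $C^3$ function $\varphi\geq1$ with $\varphi(x)=3-4x^2$ for $|x|\leq1/2$ and $\varphi(x)=1$ for $|x|\geq1$. Consider a step at which $p$ and $q$ are large and $\sqrt p\,|y|$ is small. Denote increments by $\Delta$ and conditional expectation by $\E$. Taylor's formula gives
\[
\E\,\Delta(p\varphi(x))=\big(\varphi+\tfrac12\varphi''\big)(x)\,\E g_x^2-\varphi'(x)\sqrt p\;\E g_x+O\big(\E|g_x|^3/\sqrt p\big).
\]
At an inner step, $\varphi+\varphi''/2\leq-1$, $g_x^2=1+O(|y|)$ and $\E g_x=O(|y|)$, so this is at most $-1/2$. At an outer step, $\varphi'(x)\E g_x=0$ and $|g_x|\leq2|y|$, so it is at most $C_1y^2$ for a constant $C_1\geq1$. In the same way,
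\[
\Delta(\sqrt q\,|y|^3)\leq-3y^2\sign(y)g_y+O\big(|y|/\sqrt q+1/q\big).
\]
This is at most $-y^2+O(1/q)$ at outer steps, and at most $O(y^2+1/q)$ at inner steps. Hence $V=p\varphi(x)+C_1\sqrt q\,|y|^3$ satisfies
\begin{equation}\label{eq:V}
\E\,\Delta V\leq-\tfrac14\mathbf 1_{\rm in}+\frac{C_2}q\mathbf 1_{\rm out}.
\end{equation}

\emph{An event of positive probability.} Let $k_0$ be large. We condition on the first $k_0$ signs being chosen so as to move $x$ toward $3/2$. During this phase $|y_k|\leq1$ and $|x_k-3/2|\leq1/8$, so all steps are outer and $q_k$ is of order $k$. Each step moves $y$ in the direction $-\sign(y)$ by an amount of order $k^{-1/2}$. Therefore $y_k=O(k^{-1/2})$ and $\sum_{k<k_0}y_k^2$ is of order $\log k_0$. Thus $p_{k_0}$ and $V_{k_0}$ are of order $\log k_0$.

Let $\omega_k=q_k^{-1/8}$, and let $\tau$ be the first $k\geq k_0$ with $\omega_kV_k>1$. For $k_0\leq k<\tau$ we have $p_k\leq q_k^{1/8}$ and $|y_k|\leq\omega_k$, so $\sqrt{p_k}\,|y_k|\leq q_{k_0}^{-1/16}$ and \eqref{eq:V} applies. Each outer step increases $q$ by at least $1/4$, so $\sum_{j\geq k_0}C_2q_j^{-9/8}\mathbf 1_{\rm out}\leq C_3\omega_{k_0}$ for a constant $C_3$. Since $\omega_k$ is non-increasing, \eqref{eq:V} shows that
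\[
\omega_kV_k+\frac14\sum_{k_0\leq j<k}\omega_j\mathbf 1_{\rm in}+C_3\omega_{k_0}-\sum_{k_0\leq j<k}C_2q_j^{-9/8}\mathbf 1_{\rm out},
\]
stopped at $\tau$, is a nonnegative supermartingale. Its initial value is less than $1$ for large $k_0$. So $\tau=\infty$ with positive probability, and on this event $\sum_k\omega_k\mathbf 1_{\rm in}<\infty$ almost surely.

\emph{Behavior on this event.} Since $q_k=O(k)$, we have $\sum\omega_k=\infty$, so infinitely many steps are outer. Hence $q_k\to\infty$ and $y_k\to0$. By the Abel--Dini theorem, $\sum(\Delta y_k)^2=\sum\Delta q_k/q_{k+1}=\infty$, whence $\sum y_k^2=\infty$. As $|g_x|\geq|y|/8$, we get $p_k\to\infty$. It follows that $\Delta x_k\to0$ and $\sum(\Delta x_k)^2=\infty$.

Suppose that $|x_k|>1/4$ for all large $k$. Then $x_k$ eventually keeps its sign, say positive. The conditional mean of $\Delta x_k$ is nonpositive at outer steps and is $O(|y_k|)=O(\omega_k)$ at inner steps. So the martingale part of $(x_k)$ is bounded below. A martingale with bounded increments converges almost surely on the event that it is bounded below, and its conditional variances are then summable. However, the two possible values of $g_x$ always differ by at least a fixed fraction of their absolute values. The conditional variance of $\Delta x_k$ is therefore at least a fixed multiple of $(\Delta x_k)^2$, which is not summable. So, almost surely on this event, $|x_k|\leq1/4$ infinitely often.
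\end{proof}

\section{Conclusion}

The convergence question for bounded runs of ADAGRAD and ADAM on tame non-smooth losses has a precise answer. ADAGRAD always brings the loss to a $D$-critical value, but a sparse set of its iterates may stay away from the critical set. ADAM enjoys the same guarantee as SGD and INNA exactly when $\beta_2$ tends to one. With a constant $\beta_2$ it is approximately correct on a given loss if $\beta_2$ is close enough to one, and no constant value suits all convex losses. Explicit rates, the boundedness of the iterates and the behavior of full-matrix ADAGRAD are not settled here.

\begin{thebibliography}{99}\small

\bibitem[Ahn and Cutkosky(2024)]{ahn} K.~Ahn and A.~Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. \emph{NeurIPS}, 2024.

\bibitem[Barakat and Bianchi(2021)]{barakat} A.~Barakat and P.~Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.}, 31, 2021.

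\bibitem[Bena\"im et~al.(2005)]{bhs} M.~Bena\"im, J.~Hofbauer and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44, 2005.

\bibitem[Bolte et~al.(2007)]{bdls} J.~Bolte, A.~Daniilidis, A.~Lewis and M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18, 2007.

\bibitem[Bolte and Pauwels(2021)]{bp} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188, 2021.

\bibitem[Castera et~al.(2021)]{inna} C.~Castera, J.~Bolte, C.~F\'evotte and E.~Pauwels. An inertial Newton algorithm for deep learning. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:1905.12278.

\bibitem[Chzhen and Schechtman(2026)]{chzhen} E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

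\bibitem[Davis et~al.(2020)]{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20, 2020.

\bibitem[D\'efossez et~al.(2022)]{defossez} A.~D\'efossez, L.~Bottou, F.~Bach and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{Trans. Mach. Learn. Res.}, 2022.

\bibitem[van~den Dries(1998)]{vdd} L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Duchi et~al.(2011)]{duchi} J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem[Karimireddy et~al.(2019)]{karimireddy} S.~P. Karimireddy, Q.~Rebjock, S.~Stich and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.

\bibitem[Kashiwara and Schapira(1990)]{ks} M.~Kashiwara and P.~Schapira. \emph{Sheaves on Manifolds}. Springer, 1990.

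\bibitem[Kingma and Ba(2015)]{adam} D.~Kingma and J.~Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem[Lai and Song(2025)]{laisong} L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

\bibitem[Le(2023)]{le} T.~Le. Nonsmooth nonconvex stochastic heavy ball. arXiv:2304.13328, 2023.

\bibitem[Lion and Speissegger(2004)]{lion} J.-M. Lion and P.~Speissegger. A geometric proof of the definability of Hausdorff limits. \emph{Selecta Math.}, 10, 2004.

\bibitem[Marker and Steinhorn(1994)]{marker} D.~Marker and C.~Steinhorn. Definable types in o-minimal theories. \emph{J. Symbolic Logic}, 59, 1994.

\bibitem[Pauwels(2021)]{pauwels21} E.~Pauwels. Incremental without replacement sampling in nonconvex optimization. \emph{J. Optim. Theory Appl.}, 190, 2021.

\bibitem[Pauwels(2023)]{pauwels23} E.~Pauwels. Conservative parametric optimality and the ridge method for tame min-max problems. \emph{Set-Valued Var. Anal.}, 31, 2023.

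\bibitem[Reddi et~al.(2018)]{reddi} S.~Reddi, S.~Kale and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.

\bibitem[Schechtman(2024)]{schechtman} S.~Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272, 2024.

\bibitem[Williams(1991)]{williams} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\bibitem[Xiao et~al.(2024)]{xiao} N.~Xiao, X.~Hu, X.~Liu and K.-C. Toh. Adam-family methods for nonsmooth optimization with convergence guarantees. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Zhang et~al.(2022)]{zhang} Y.~Zhang, C.~Chen, N.~Shi, R.~Sun and Z.-Q. Luo. Adam can converge without any modification on update rules. \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
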